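# Sharp Limits on the Convexity of Two-Stage Least Squares under Vector Monotonicity

Claude

*Autonomous unpublished manuscript*

Last updated: January 2027

**Contents**

- A 2SLS with aligned covariances
- B Which compliance groups can be allowed
- C How many covariance conditions are needed
- D Which instrument distributions can be allowed
- E Two examples
- F Proofs

## A 2SLS with aligned covariances

Suppose that a binary treatment has $J$ valid binary instruments with full support, and that vector monotonicity (VM) holds. Theorem SM1 of Goff (2019) and its corollary show that two-stage least squares (2SLS) recovers a convex combination of causal effects under two further conditions. The first is *separable compliance*: nobody responds to more than one instrument. The second is *aligned covariances*: no instrument is negatively correlated with treatment.

This paper determines how far that result can be improved.

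1. With aligned covariances and $J\ge4$, exactly $4J+2$ complier groups are guaranteed a nonnegative weight in saturated 2SLS. These include the $J$ separable groups (Theorem 1).
2. In the same setting, linear 2SLS allows any one of the other $3J+2$ groups on this list to be added to the separable model. No two groups can be added together (Theorem 2).
3. One can instead drop separability and check more covariances. We find the unique shortest list of monotone test functions that does the job for saturated 2SLS. Its length is $2^{(1+o(1))\binom{J}{\lfloor J/2\rfloor}}$ (Theorem 3).
4. Finally, one can drop separability and restrict the distribution of the instruments. For each version of 2SLS, we characterize the distributions under which alignment suffices whatever the directions of monotonicity (Theorem 4).

We use the assumptions of Goff (2019), together with full support.

**Assumption 1 (validity and full support).** *The outcome is $Y_i=Y_i(D_i)$, with integrable potential outcomes, and $D_i=D_i(Z_i)$. The vector $Z_i$ is independent of $(Y_i(0),Y_i(1),D_i(\cdot))$. Its distribution $\mu$, called the design, is positive on all of $\{0,1\}^J$.*

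**Assumption 2 (vector monotonicity).** *The values of the instruments are labeled so that each $D_i(\cdot)$ is nondecreasing.*

**Assumption 2\* (VM with aligned covariances).** *Assumption 2 holds, and $C(D_i,Z_{ji})\ge0$ for every $j$.*

Here $C$ and $V$ denote covariance and variance. We drop the index $i$, and write $C(f,g)$ for $C(f(Z),g(Z))$.

A *group* is a nondecreasing function $g:\{0,1\}^J\to\{0,1\}$. The number of groups is the Dedekind number $\mathcal D_J$. The nonconstant ones form the set $\mathcal G^c$ of *complier groups*. A *population* assigns a share $p_g$ and an average treatment effect $\Delta_g$ to each group. Its propensity score is $P=\sum_gp_gg$.

Let $\Sigma$ be the covariance matrix of $Z$, and let $L$ be the projection in $L^2(\mu)$ onto affine functions. *Saturated* 2SLS uses the first stage $h=P$, and *linear* 2SLS uses $h=LP$. Provided $h$ is not constant, the estimand is (Goff 2019, Section C.5)

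$$\frac{C(Y,h)}{C(D,h)}=\sum_{g\in\mathcal G^c}\frac{p_g\,C(g,h)}{V(h)}\,\Delta_g .$$

We call 2SLS *convex* if $p_gC(g,h)\ge0$ for all $g$. If this fails for some $g$, give that group a treatment effect of one and everyone else an effect of zero. The estimand is then negative, although treatment harms nobody.

The closest other work is Mogstad, Torgovitsky and Walters (2021). They sign the saturated weights when $J=2$, and give group-by-group conditions for general $J$. Yu (2026) shows that positive association of the instruments is sufficient for the saturated version. Chow and Kasahara (2026) show that positive regression dependence is sufficient for each single-instrument estimand, while noting that a combination of these estimands may still have negative weights. Our question is what the weakest conditions of each kind are.

## B Which compliance groups can be allowed

A *model* is a set $\mathcal F\subseteq\mathcal G^c$ of permitted complier groups. Always-takers and never-takers are permitted in every model. Separable compliance is the model $\mathcal S=\{z_1,\dots,z_J\}$.

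We call $\mathcal F$ *safe* for a version of 2SLS if that version is convex for every design and every population in the model that together satisfy Assumptions 1 and 2\*. In these terms, Goff's result is that $\mathcal S$ is safe for both versions.

Write $e_k$ for the $k$th unit vector, $\mathbf 0$ and $\mathbf 1$ for the bottom and top of the cube, and $\delta_x$ for the indicator of the point $x$. Let $\mathcal N_J$ consist of the groups in Table 1.

| group | formula | takes treatment when |
|---|---|---|
| $z_k$ | $z_k$ | $Z_k$ is on |
| $A_k$ | $z_k-\delta_{e_k}$ | $Z_k$ and at least one other instrument are on |
| $B_k$ | $z_k+\delta_{\mathbf 1-e_k}$ | $Z_k$ is on, or all the others are on |
| $M_k$ | $z_k-\delta_{e_k}+\delta_{\mathbf 1-e_k}$ | $Z_k$ and at least one other are on, or all the others are on |
| $\mathrm{and}$ | $\delta_{\mathbf 1}$ | all instruments are on |
| $\mathrm{or}$ | $1-\delta_{\mathbf 0}$ | some instrument is on |

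Table 1: The groups in $\mathcal N_J$, where $k=1,\dots,J$. In voting theory, $M_k$ is known as an apex game.

For $J\ge4$ these are $4J+2$ distinct groups. For $J=3$ there are twelve, because each $M_k$ is majority rule.

**Theorem 1 (saturated 2SLS).** *Let $J\ge3$ and $\mathcal F\supseteq\mathcal S$. Then $\mathcal F$ is safe for saturated 2SLS if and only if $\mathcal F\subseteq\mathcal N_J$. Moreover, under Assumptions 1 and 2\*, every group in $\mathcal N_J$ has a nonnegative saturated weight, whichever other groups are present.*

*Proof.* See Section F.2. □

**Theorem 2 (linear 2SLS).** *Let $J\ge4$ and $\mathcal F\supseteq\mathcal S$. Then $\mathcal F$ is safe for linear 2SLS if and only if $\mathcal F\subseteq\mathcal N_J$ and $|\mathcal F|\le J+1$.*

*Proof.* See Section F.3. □

**Discussion:** With five instruments, VM allows 7,579 complier groups and separability allows 5. The largest safe extension of separability has 22 groups for saturated 2SLS and 6 for linear 2SLS.

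A test for linearity of the first stage does not help. Each complier group outside $\mathcal N_J$ can receive a negative weight in an aligned population whose propensity score is exactly affine, as it would be under separability (Lemma 2 and Section F.2).

For $J=3$, the proof of Theorem 2 still shows that a single group can be added exactly when it lies in $\mathcal N_3$. We do not classify larger models for linear 2SLS in that case.

## C How many covariance conditions are needed

The $J$ inequalities of Assumption 2\* protect only a few groups, so it is natural to add more inequalities. Goff (2024) observes that the conditions of Mogstad et al. (2021) multiply very quickly with $J$. We now show that this growth cannot be avoided.

Let $\Phi$ be a finite set of nonconstant, nondecreasing real functions on the cube. We say that $\Phi$ *certifies* a version of 2SLS if, for all designs and populations satisfying Assumptions 1 and 2,

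$$C(\phi,h)\ge0\ \text{ for all }\phi\in\Phi\quad\Longrightarrow\quad\text{2SLS is convex.}$$

Assumption 2\* is the left-hand side with $\Phi=\mathcal S$. We identify $\phi$ with $a+b\phi$ for $b>0$.

Call a complier group $g$ *essential* if no maximal point of $\{g=0\}$ lies below a minimal point of $\{g=1\}$. These points then form a maximal antichain, split in the sense of Ahlswede, Erdős and Graham (1995).

**Theorem 3 (the shortest certificate).** *Let $J\ge2$, and let $\Phi$ be as above.*

*(a) $\Phi$ certifies saturated 2SLS if and only if it contains every essential group.*

*(b) As $J\to\infty$, the number of essential groups is*
$$2^{(1+o(1))\binom J{\lfloor J/2\rfloor}}=\mathcal D_J^{\,1-o(1)}.$$

*(c) If $\Phi$ certifies linear 2SLS, it contains every complier group that ignores at least one instrument. In particular, $|\Phi|\ge\mathcal D_{J-1}-2$.*

*Proof.* See Section F.4. □

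**Discussion:** For $J=2$ the essential groups are $z_1$ and $z_2$, which recovers the two-instrument result of Mogstad et al. (2021). For $J=3$ there are nine. One must check the covariance of $D$ with each $Z_j$, each $Z_jZ_k$ and each $\max(Z_j,Z_k)$, and none of these can be omitted.

The theorem bounds the number of inequalities in a list fixed in advance. It is not a bound on computation. Given $\mu$ and $h$, minimizing $C(g,h)$ over groups is a closure problem, which is solvable in time polynomial in $2^J$ (Picard 1976).

## D Which instrument distributions can be allowed

We now allow all groups and restrict the design. VM does not require the researcher to know beforehand which value of an instrument encourages treatment. Accordingly, we call a design *robust* for a version of 2SLS if the following holds: after any swap of the labels 0 and 1 for some of the instruments, that version is convex in every population satisfying Assumptions 1 and 2\*.

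**Theorem 4 (robust designs).** *Let $J\ge2$, and let $\mu$ have full support.*

*(a) The design is robust for linear 2SLS if and only if $E[Z_j|Z_{-j}]$ is affine in $Z_{-j}$ for every $j$.*

*(b) The design is robust for saturated 2SLS if and only if, after reordering the instruments, the pair $(Z_1,Z_2)$ and the single instruments $Z_3,\dots,Z_J$ are mutually independent.*

*Proof.* See Section F.5. □

**Discussion:** The condition in (a) asks that each instrument have "rich covariates" in the sense of Blandhol et al. (2022), with the other instruments playing the role of covariates. Its sufficiency uses the variance-weighting argument of Angrist (1998). The condition holds for any two instruments, for independent collections of pairs, and for draws from a Pólya urn. For $J\ge3$ it imposes nontrivial polynomial equations on $\mu$, so almost every design fails it.

Neither version of 2SLS is safer in every respect. The saturated version tolerates more groups, while the linear version tolerates more designs. Part (b) is consistent with Yu (2026), whose association condition refers to one particular labeling.

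## E Two examples

### E.1 Unentangled instruments are not enough

Theorem SM2 of Goff (2019) offers a second route to convexity. It assumes that the instruments are *unentangled*, meaning $(D(0,Z_{-j}),D(1,Z_{-j}))\perp Z_j$ for all $j$. It concludes that linear 2SLS is a convex combination of the $J$ instrument-specific complier effects. This is correct for independent instruments, but the following example shows that it is false as stated.

Let $u(00)=-2$, $u(10)=u(01)=1$ and $u(11)=0$, and set

$$\mu(z)=\tfrac1{16}\left(1+\tfrac25\,u(z_1,z_2)\,u(z_3,z_4)\right).$$

Give the group $z_1z_2$ share $1/11$ and effect one. Give the group $z_3z_4$ share $10/11$ and effect zero.

Because $u$ sums to zero, each of the pairs $(Z_1,Z_2)$ and $(Z_3,Z_4)$ is uniform. Because $u(11)=0$, the product of either pair is independent of the other pair. The instruments are therefore unentangled, even within each group.

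We have $C(Z,D)=(1,1,10,10)'/88$, so Assumption 2\* holds. Each instrument has variance $1/4$, and each covariance across the pairs is $1/40$. The first-stage coefficients are thus proportional to $(-5,-5,49,49)$, and linear 2SLS equals

$$\frac{-5}{-5+490}=-\frac1{97}.$$

The four instrument-specific effects are $1,1,0,0$. The step that fails in the original proof drops the conditioning on $D(z,Z_{-j})$, although that variable is informative about $Z_{-j}$.

### E.2 Negative weights can be arbitrarily large

Let $J=6$. Put mass $1/4$ on each of $111000$ and $000111$, and mass $1/6$ on each of $100100$, $010010$ and $001001$. Consider the groups

$$f=\max(z_1z_2z_3,\ z_4z_5z_6),\qquad g=\max(z_1z_4,\ z_2z_5,\ z_3z_6),$$

with shares $p>q>0$.

On the support, $f=1-g=\sum_jz_j-2$, so the two versions of 2SLS agree. Each instrument has $C(D,Z_j)=(p-q)/24>0$. The weight on $g$ is $-q/(p-q)$, which diverges as $q\uparrow p$. By Lemma 3, each such weight is a limit of weights under full-support designs that satisfy Assumption 2\*.

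## F Proofs

### F.1 Preliminaries

For a signed measure $\nu$ on the cube, write $\nu(\phi)=\sum_z\nu(z)\phi(z)$. We also use $\delta_x$ for the point mass at $x$. Inequalities between vectors hold in every coordinate.

A nondecreasing function $F$ is a constant plus a nonnegative combination of the indicators of its upper level sets. Any nonnegative combination of groups becomes a propensity score after rescaling and adding never-takers. Rescaling does not change the sign of any covariance, so we specify populations by such combinations. If $F$ is strictly increasing in each coordinate, then $F-\epsilon\sum_{g\in\mathcal G^c}g$ is nondecreasing for small $\epsilon>0$. In that case every complier group can be given a positive share.

**Lemma 1.** *If $Q$ is symmetric and positive definite, there is a $v>0$ with $Qv>0$.*

*Proof.* This is standard. A minimizer of $v'Qv$ over the unit simplex satisfies $(Qv)_j\ge v'Qv>0$ for all $j$. Add a small positive number to each of its coordinates. □

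**Lemma 2.** *Fix a full-support design. Suppose that $\beta\ge0$, $\Sigma\beta\ge0$ and $C(g,\beta'Z)<0$. Then both versions of 2SLS weight $g$ negatively in some population of the model $\mathcal S\cup\{g\}$ that has $C(Z,D)>0$. They also do so in some VM population that has $C(Z,D)>0$ and an affine propensity score.*

*Proof.* Add to $\beta$ a small multiple of the vector from Lemma 1, with $Q=\Sigma$. All three inequalities are now strict. For the first claim use $F=\beta'z+\epsilon g$ with small $\epsilon>0$. For the second use the strictly increasing function $F=\beta'z$. □

**Lemma 3.** *Let $\mu_0$ be any distribution on the cube, and let $\mu_\epsilon$ mix it with weight $\epsilon$ on the uniform distribution. For any functions $\phi$ and $\psi$, $C_\epsilon(\phi,L_\epsilon\psi)\to C_0(\phi,L_0\psi)$ as $\epsilon\to0$.*

*Proof.* Let $R_\epsilon(\phi)$ be the minimum of $E_\epsilon[(\phi-\lambda)^2]$ over affine $\lambda$. Then
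$$(1-\epsilon)R_0(\phi)\le R_\epsilon(\phi)\le R_0(\phi)+O(\epsilon).$$
Hence $V_\epsilon(L_\epsilon\phi)=V_\epsilon(\phi)-R_\epsilon(\phi)$ converges to $V_0(L_0\phi)$. Now polarize, using $C(\phi,L\psi)=C(L\phi,L\psi)$. □

We will also use *duality*, which replaces $Z$ by $\mathbf 1-Z$ and each function $\phi(z)$ by $1-\phi(\mathbf 1-z)$. It preserves monotonicity and covariances, and it commutes with $L$. It fixes $z_k$ and $M_k$, swaps $A_k$ with $B_k$, and swaps $\mathrm{and}$ with $\mathrm{or}$.

### F.2 Proof of Theorem 1

**Sufficiency.** Let $F$ be nondecreasing with $C(Z,F)\ge0$. Put $\nu(z)=\mu(z)(F(z)-E[F])$, so that $\nu(g)=C(g,F)$. The sign of $\nu(z)$ is nondecreasing in $z$, and each function $z_j$ has $\nu(z_j)\ge0$.

The group $\mathrm{and}$ has covariance $\nu(\mathbf 1)\ge0$ with $F$. The group $\mathrm{or}$ has covariance $-\nu(\mathbf 0)\ge0$. For the remaining groups, write $x=e_k$ and $y=\mathbf 1-e_k$.

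- *The group $A_k$.* If $\nu(x)\le0$, then $\nu(A_k)\ge\nu(z_k)\ge0$. Otherwise $\nu>0$ on all of $\{z_k=1\}$, which contains $\{A_k=1\}$.
- *The group $B_k$.* This is dual to the previous case.
- *The group $M_k$.* If $\nu(y)\ge0$, then $\nu(M_k)\ge\nu(A_k)$. If $\nu(x)\le0$, then $\nu(M_k)\ge\nu(B_k)$. Otherwise $\nu>0$ on $\{z_k=1\}$ and $\nu<0$ on $\{z_k=0\}$. For any $j\ne k$, we have $M_k\ge z_j$ on the first set and $M_k\le z_j$ on the second. Hence $\nu(M_k)\ge\nu(z_j)\ge0$.

Taking $F=P$ proves sufficiency and the last sentence of the theorem.

**Necessity.** Fix $g\in\mathcal G^c$. For a set $T$ of instruments, write $e_T=\sum_{j\in T}e_j$. Call $T$ *winning* if $g(e_T)=1$, and *blocking* if $g(\mathbf 1-e_T)=0$. By monotonicity, every winning set meets every blocking set. Call a two-element set *decisive* if it is both winning and blocking. Consider the property

> $(\ast)$ For every $j$, either $\{j\}$ is winning, or $\{j\}$ is blocking, or $j$ belongs to a decisive pair.

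*Step 1: if $(\ast)$ fails, then $\mathcal S\cup\{g\}$ is unsafe for both versions.* Suppose it fails at $j$. We form a list of $2J-1$ pairs of points $(u,v)$, each with $u_j=1$ and $v_j=0$.

For each $k\ne j$, the set $\{j,k\}$ is not decisive. If it is not winning, list $(e_j+e_k,\ \mathbf 0)$ twice. Otherwise it is not blocking, and we list $(\mathbf 1,\ \mathbf 1-e_j-e_k)$ twice. In both cases $u-v=e_j+e_k$ and $g(u)=g(v)$. Finally, list $(e_j,\ \mathbf 1-e_j)$ once. Since $\{j\}$ is neither winning nor blocking, this pair has $g(u)-g(v)=-1$.

Draw a pair uniformly from the list, and let $Z$ equal $u$ or $v$ according to a fair coin. For any function $\phi$,

$$C(\phi,Z_j)=\frac1{4(2J-1)}\sum_{(u,v)}\big(\phi(u)-\phi(v)\big).$$

The sum is $2-1=1$ for $\phi=z_k$ with $k\neq j$, and it is $-1$ for $\phi=g$. These strict signs survive a small perturbation to full support. Now apply Lemma 2 with $\beta=e_j$.

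*Step 2: $(\ast)$ implies $g\in\mathcal N_J$.* If there are both a winning singleton and a blocking singleton, they coincide and $g=z_k$ for some $k$. Otherwise, by duality, we may assume that no singleton is winning.

Suppose that some $\{k\}$ is blocking. If all singletons are blocking, then $g=\mathrm{and}$. If some $\{j\}$ is not, then $j$ lies in a decisive pair, and this pair meets every blocking singleton. So the pair is $\{j,k\}$, and $\{k\}$ is the only blocking singleton. The same argument now applies to every $j\ne k$, which gives $g=A_k$.

Suppose instead that no singleton is blocking. Then the decisive pairs cover $\{1,\dots,J\}$, and any two of them intersect. They therefore share a common element, or else $J=3$ and they form a triangle. Either way there is a $k$ such that $\{j,k\}$ is decisive for all $j\ne k$. Hence $g=z_k$ away from the points $e_k$ and $\mathbf 1-e_k$. Since $g(e_k)=0$ and $g(\mathbf 1-e_k)=1$, we have $g=M_k$. □

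### F.3 Proof of Theorem 2

**Sufficiency.** Fix a design and $g\in\mathcal N_J$, and let $c_g=C(Z,g)$. Section F.2, applied to $F=\beta'z$, shows that $c_g'\beta\ge0$ whenever $\beta\ge0$ and $\Sigma\beta\ge0$. By Farkas' Lemma, $c_g=b+\Sigma a$ for some vectors $a,b\ge0$.

A population in $\mathcal S\cup\{g\}$ has $P=\text{const}+p'z+qg$, with $p\ge0$ and $q\ge0$. Let $c=C(Z,P)$, which is nonnegative by Assumption 2\*. The first-stage coefficients are $\pi=\Sigma^{-1}c=p+q(\Sigma^{-1}b+a)$. Therefore

$$C(g,LP)=c_g'\pi=a'c+b'p+q\,(b'\Sigma^{-1}b+b'a)\ge0 .$$

The separable groups have $C(z_j,LP)=c_j\ge0$.

**Necessity.** Section F.2 shows that a safe $\mathcal F$ lies in $\mathcal N_J$. It remains to exclude each pair of distinct groups in $\mathcal N_J\setminus\mathcal S$. Naming the two groups $f$ and $g$ in a suitable order, we will find a distribution of $Z$ and a function $F=f+b'z$, with $b\ge0$, such that

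$$C(Z,F)>0\qquad\text{and}\qquad C(g,LF)<0. \tag{1}$$

This is enough. By Lemma 3 the distribution can be given full support, and the population $F+\epsilon g$ is then a counterexample for small $\epsilon>0$.

Up to permutations and duality, every pair appears in Table 2 or Table 3:

- For groups with different indices, row 1 covers the types $AA$, $AM$ and $MM$, and by duality $BB$ and $BM$. Row 2 covers $AB$.
- For groups with the same index, row 3 covers $AB$ and $AM$, and by duality $BM$.
- Table 3 covers all pairs containing $\mathrm{and}$, and by duality those containing $\mathrm{or}$.

It also suffices to treat $J=4$. For larger $J$, let $Z_5,\dots,Z_J$ be copies of $Z_4$. Each group in the tables then reduces to its four-instrument version, and (1) is unchanged.

In every row of both tables, the five listed points are affinely independent. Projections therefore vary continuously when the distribution is perturbed.

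| $f$ | $g$ | $F$ | points | masses $\times10$ | values of $F$ |
|---|---|---|---|---|---|
| $A_2$ or $M_2$ | $A_1$ or $M_1$ | $f+z_4$ | 1111, 1010, 0101, 0011, 0100 | 1, 3, 1, 1, 4 | 2, 0, 2, 1, 0 |
| $B_2$ | $A_1$ | $f+z_4$ | 1111, 1011, 1010, 0011, 0000 | 1, 1, 6, 1, 1 | 2, 2, 0, 1, 0 |
| $B_1$ or $M_1$ | $A_1$ | $f+2z_2+2z_4$ | 0000, 1010, 0110, 0011, 0111 | 6, 1, 1, 1, 1 | 0, 1, 2, 2, 5 |

Table 2: Starting distributions $\mu_0$ for pairs that contain neither $\mathrm{and}$ nor $\mathrm{or}$.

Let $\lambda=L_0F$, which is the affine function agreeing with $F$ on the five points. Direct calculation gives:

| row | $\lambda$ | $E_0[F]$ | $20\,C_0(Z,F)'$ |
|---|---|---|---|
| 1 | $z_1-z_3+2z_4$ | $1/2$ | $(0,2,1,7)$ |
| 2 | $z_1-z_3+2z_4$ | $1/2$ | $(0,3,1,7)$ |
| 3 | $2z_1+3z_2-z_3+3z_4$ | $1$ | $(0,10,12,10)$ |

In each case $F(e_1)\le E_0[F]<\lambda(e_1)$. Put $\mu_\epsilon=(1-\epsilon)\mu_0+\epsilon\delta_{e_1}$. Then

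$$C_\epsilon(F,Z_1)=\epsilon(1-\epsilon)\,(F(e_1)-E_0[F])\,(1-E_0[Z_1])\le0 .$$

So there is an $s_\epsilon\ge0$, tending to zero with $\epsilon$, for which $F_\epsilon=F+s_\epsilon z_1$ is uncorrelated with $Z_1$. For small $\epsilon$, its covariances with the other three instruments remain positive.

On the support of $\mu_\epsilon$ we have $g=z_1-\delta_{e_1}$. Hence

$$C_\epsilon(g,L_\epsilon F_\epsilon)=-\epsilon\,\big((L_\epsilon F_\epsilon)(e_1)-E_\epsilon[F_\epsilon]\big).$$

The term in parentheses tends to $\lambda(e_1)-E_0[F]>0$, so this covariance is negative for small $\epsilon$. Fixing such an $\epsilon$ and slightly increasing $s_\epsilon$ gives (1).

| $g$ | points | values of $g$ | $L_0g$ |
|---|---|---|---|
| $A_1$ or $M_1$ | 0000, 1000, 1010, 0110, 0011 | 0, 0, 1, 0, 0 | $z_3-z_2-z_4$ |
| $B_1$ | 0000, 0110, 0101, 1011, 0111 | 0, 0, 0, 1, 1 | $z_3+z_4-z_1-z_2$ |
| $\mathrm{or}$ | 0000, 0010, 0001, 1011, 0111 | 0, 1, 1, 1, 1 | $z_3+z_4-z_1-z_2$ |

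Table 3: Pairs with $F=f=\mathrm{and}$. Here $\mu_0$ is uniform on the five points.

In each row of Table 3, $(L_0g)(\mathbf 1)\le0<E_0[g]$. Put $\mu_\epsilon=(1-\epsilon)\mu_0+\epsilon\delta_{\mathbf 1}$. Then $C_\epsilon(F,Z_j)=\epsilon(1-E_\epsilon[Z_j])>0$, and

$$C_\epsilon(g,L_\epsilon F)=C_\epsilon(L_\epsilon g,F)=\epsilon\,\big((L_\epsilon g)(\mathbf 1)-E_\epsilon[g]\big)<0$$

for small $\epsilon$. This is (1). □

### F.4 Proof of Theorem 3

**Part (a), sufficiency.** Suppose that $C(f,P)<0$ for some group $f$. We show that the same holds for an essential group.

Let $\nu(z)=\mu(z)(P(z)-E[P])$. Since $P$ is nondecreasing and nonconstant, $\nu(\mathbf 0)<0$. Define

$$\tilde\nu=\nu+\epsilon\sum_{w:\,\nu(w)=0}(\delta_w-\delta_{\mathbf 0}),$$

with $\epsilon>0$ small enough that $\tilde\nu(f)<0$. This measure has total mass zero and vanishes nowhere. Its positive set $\{P\ge E[P]\}$ is closed upward. Also, $\tilde\nu(g)\ge\nu(g)$ for every group $g$.

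Let $g$ minimize $\tilde\nu(g)$ over all groups. The minimum is negative, so $g$ is not constant. Removing a minimal point $u$ from $\{g=1\}$ gives another group, so $\tilde\nu(u)<0$. Adding a maximal point $v$ of $\{g=0\}$ also gives a group, so $\tilde\nu(v)>0$. Because the positive set is closed upward, $v\le u$ is impossible. Thus $g$ is essential, and $C(g,P)=\nu(g)\le\tilde\nu(g)<0$.

**Part (a), necessity.** Let $g$ be essential, with $g\notin\Phi$. There is an upward-closed set $T$ that contains every maximal point of $\{g=0\}$ and no minimal point of $\{g=1\}$. For instance, take the upward closure of those maximal points. Necessarily $\mathbf 1\in T$ and $\mathbf 0\notin T$.

Say that $u\in T$ and $v\notin T$ are *linked* if $v\le u$ and $g(u)=g(v)$. Within $\{g=1\}$, each point outside $T$ is linked to $\mathbf 1$. Each point inside $T$ is linked to a minimal point of $\{g=1\}$ below it. So the links make $\{g=1\}$ a connected graph with no isolated vertex. By the dual argument, the same is true of $\{g=0\}$. Define

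$$\nu_0=\sum_{(u,v)\text{ linked}}(\delta_u-\delta_v).$$

This measure is positive on $T$ and negative off $T$.

For nondecreasing $\phi$ we have $\nu_0(\phi)\ge0$. By connectedness, equality holds exactly when $\phi$ is constant on each of $\{g=0\}$ and $\{g=1\}$. Thus $\nu_0(g)=0$, while $\nu_0(\phi)>0$ for all $\phi\in\Phi$. For small $\epsilon>0$, the measure $\nu=\nu_0-\epsilon(\delta_{\mathbf 1}-\delta_{\mathbf 0})$ has the same signs as $\nu_0$, and

$$\nu(g)<0<\nu(\phi)\qquad\text{for all }\phi\in\Phi .$$

Take the design $\mu(z)\propto|\nu(z)|$. It has full support and gives $T$ probability $1/2$. Hence $C(\phi,\mathbb 1_T)$ is a fixed positive multiple of $\nu(\phi)$. Give the group $\mathbb 1_T$ share $1-\eta$ and the group $g$ share $\eta$. For small $\eta>0$, all conditions in $\Phi$ hold and $g$ has a negative weight.

**Part (c).** Suppose that $g\in\mathcal G^c\setminus\Phi$ ignores $z_j$. Every maximal point of $\{g=0\}$ has $z_j=1$, and every minimal point of $\{g=1\}$ has $z_j=0$. We may therefore take $T=\{z_j=1\}$ in the construction above. Then $\mathbb 1_T=z_j$ is affine, so $LP\to\mathbb 1_T$ as $\eta\to0$, and the same counterexample works for linear 2SLS. There are $\mathcal D_{J-1}-2$ complier groups that ignore $z_1$.

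**Part (b).** Let $k=\lfloor J/2\rfloor$ and $N=\binom Jk$, and call $\sum_jz_j$ the *level* of $z$. Kleitman (1969) proved that $\log_2\mathcal D_J=(1+o(1))N$, which gives the upper bound.

For the lower bound, set $g=1$ above level $k$ and $g=0$ below it. Choose the $N$ values on level $k$ by independent fair coins. Every outcome is a complier group.

Call a point on level $k+1$ *bad* if all its neighbors on level $k$ have $g=0$. Call a point on level $k-1$ *bad* if all its neighbors on level $k$ have $g=1$. If no point is bad, then all minimal points of $\{g=1\}$ and all maximal points of $\{g=0\}$ lie on level $k$. In that case $g$ is essential.

There are at most $2N$ bad events, each of probability at most $2^{-k-1}$. Each shares coins with at most $J^2$ others. We use the Lovász local lemma in the following form (Alon and Spencer 2016, Lemma 5.1.1). Let $0<x<1$. If each of $n$ events is mutually independent of all but at most $d$ others and has probability at most $x(1-x)^d$, then with probability at least $(1-x)^n$ none occurs.

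Take $x=2^{-k}$. For large $J$ we have $(1-x)^{J^2}\ge1/2$, so the lemma applies. The number of essential groups is therefore at least $2^N(1-2^{-k})^{2N}=2^{(1-o(1))N}$. □

### F.5 Proof of Theorem 4

Let $K=\Sigma^{-1}$ and $r=K(Z-E[Z])$. Then $r_j$ is $K_{jj}$ times the residual from the linear regression of $Z_j$ on $Z_{-j}$. So $E[Z_j|Z_{-j}]$ is affine exactly when $E[r_j|Z_{-j}]=0$. The conditions in (a) and (b) are both unaffected by relabeling.

**Part (a).** Suppose that $E[r_j|Z_{-j}]=0$ for all $j$. For any group $g$,

$$C(g,r_j)=K_{jj}\,E\big[C(g,Z_j|Z_{-j})\big]\ge0 .$$

Under Assumption 2\*, it follows that $C(g,LP)=\sum_jC(g,r_j)\,C(D,Z_j)\ge0$.

Conversely, suppose that $m(Z_{-j})=E[r_j|Z_{-j}]$ is not identically zero. Relabel instruments other than $j$ so that $\beta=Ke_j\ge0$, and note that $\Sigma\beta=e_j\ge0$. For large $t$, the function $\phi=t\sum_{k\ne j}z_k-m(z_{-j})$ is nondecreasing. It satisfies

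$$C(\phi,\beta'Z)=C(\phi,r_j)=-E[m^2]<0 .$$

The indicator $g$ of some upper level set of $\phi$ therefore has $C(g,\beta'Z)<0$. By Lemma 2, the design is robust for neither version of 2SLS.

**Part (b), sufficiency.** Let a bar denote expectation conditional on $(Z_1,Z_2)$. Then

$$C(g,P)=E\big[C(g,P|Z_1,Z_2)\big]+C(\bar g,\bar P).$$

The first term is nonnegative, because nondecreasing functions of independent variables have nonnegative covariance (Harris 1960).

By independence, $\bar g$ and $\bar P$ are nondecreasing. So $\bar g$ is a constant plus a nonnegative combination of $z_1$, $z_2$, $z_1z_2$ and $\max(z_1,z_2)$. The first two have nonnegative covariance with $\bar P$ by Assumption 2\*. The last two do as well, since $\bar P(0,0)\le E[\bar P]\le\bar P(1,1)$.

**Part (b), necessity.** By the proof of (a), a robust design has $E[r_j|Z_{-j}]=0$ for all $j$. Form a graph that joins $j\ne k$ whenever $K_{jk}\ne0$. An isolated vertex $j$ has $E[Z_j|Z_{-j}]$ constant, so $Z_j\perp Z_{-j}$. It is therefore enough to show that the graph has at most one edge.

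Suppose that it has two. Whether or not they share a vertex, there are distinct $k$ and $l$ that each have a neighbor in $I=\{1,\dots,J\}\setminus\{k,l\}$. By Lemma 1, the set of vectors $t_I>0$ with $K_{II}t_I>0$ is nonempty, and it is open. Set $t_k=t_l=0$ and $\beta=Kt$.

Both $\beta_k$ and $\beta_l$ are nonzero linear forms in $t_I$. We can thus choose $t_I$ in the open set so that neither vanishes. After relabeling $Z_k$ and $Z_l$ if necessary, we have $\beta>0$ and $\Sigma\beta=t\ge0$.

Let $g=z_kz_l$ and $F=\beta'z-\epsilon(g-Lg)$. For small $\epsilon>0$ the function $F$ is strictly increasing, so it arises from a population containing $g$. Assumption 2\* holds, since $C(Z,F)=t$. For $j\in I$, the function $g$ depends only on $Z_{-j}$, so $C(g,r_j)=0$. Hence

$$C(g,F)=\sum_{j\in I}t_j\,C(g,r_j)-\epsilon V(g-Lg)=-\epsilon V(g-Lg).$$

This is negative, because $g$ is not affine and $\mu$ has full support. The design is therefore not robust. □
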